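# Treatment Effects in the Regression Discontinuity Model with Optimally Distorted Running Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression discontinuity designs (RDD) in which units distort the running variable optimally, have unknown and heterogeneous costs, and may select on their gains from treatment. The data contain one cutoff and a lagged running variable that is independent of the unit's type. We first prove a conservation law: whatever its means of distortion, each type's density at the cutoff integrates to one over lagged scores. A reweighted RDD estimand therefore equals the population average treatment effect. We then consider concave problems with additive symmetric luck. There, any distortion identifies the distribution of luck, without repeated measurements. With separable outcomes, one cutoff then identifies the joint distribution of scores, treatments and outcomes under counterfactual cutoffs and monotone lotteries. Neither rank invariance nor a completeness condition is imposed.

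## 1 Introduction

A regression discontinuity design remains valid when units work to move their scores, provided that they cannot control them precisely. Lee (2008) shows that the jump at the cutoff is then an average of individual effects, with each unit weighted by its own density at the cutoff. These weights are unobserved, and they respond to the policy. Liao (2025) raises the question that matters for policy: what is the total effect of an untried cutoff once the distortion of scores is counted? That paper uses the lagged running variable and assumes translation invariance, meaning that the distortion depends only on a unit's initial distance from the cutoff.

Three difficulties remain. First, the units that respond most may be those that gain most, so it is unclear whose effects the RDD averages. Second, translation invariance is silent about any rule that is not a shift of the observed one. Third, moving the cutoff changes who is found at each score, so the observed regression of the outcome on the score cannot be carried over. Theorem 1 of Liao (2025) does carry it over. Section 4 gives an example that satisfies the assumptions of that theorem and violates its formula.

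We resolve these difficulties by requiring the distortion to be optimal. For the first, we prove that each type's density at the cutoff, integrated over lagged scores, equals one. Actions may be discrete, multidimensional or sequential, and costs need not be convex. After inverse weighting by the density of the lagged score, Lee's weights are thus the same for every type, and the RDD identifies the population average effect (Theorem 1). Without optimization, the same data leave the mean treated outcome unrestricted.

For the second difficulty, we let the score be an intended score plus symmetric luck of unknown distribution. Incentives are the same at intended scores equally far above and below the cutoff. This symmetry separates luck from private information, and it identifies the distribution of scores under every monotone assignment rule (Theorem 2).

For the third, we show that under the same symmetry, selection cannot imitate a causal effect of the score. If it did, two moments of the distortion would satisfy a differential equation with no nonzero decaying solution. The total effect of a counterfactual rule is therefore point identified, even with selection on gains and infinite-dimensional heterogeneity in costs (Theorem 3).

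We also give an asymptotically normal estimator of the population average effect. Theorems 2 and 3 are identification results only. Theorem 3 uses deconvolution and analytic continuation, and we claim no rate of estimation for it.

**Literature.** Dong and Lewbel (2015), Angrist and Rokkanen (2015), Bertanha (2020) and Hsu et al. (2026) extrapolate RDD effects without modeling a response of the score. Ghosh and Wager (2025) interpret the RDD estimand as a marginal policy effect when units are not strategic. Caetano et al. (2026) study RDD estimands reweighted over observed covariates, whereas our weights equalize unobserved types. Okamoto and Ozaki (2024) show that partial manipulation threatens extrapolation across cutoffs. Apart from Liao (2025), the closest work is Imai, Nishida and Okamoto (2026). They compare two randomized thresholds and identify incentive effects under rank invariance. Our results concern rules that are never observed. We exclude precise manipulation, for which see Gerard et al. (2020).

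The additive model is that of Lazear and Rosen (1981) and Sahoo and Wager (2022), the latter of whom learn policy gradients by experimentation. Eckles et al. (2020) use a known noise distribution for identification, and Rokkanen (2015) recovers it from several measurements. We recover it from behavior.

Several tools are borrowed. The envelope argument is that of Myerson (1981) and Milgrom and Segal (2002). Inverse density weighting follows Lewbel (2000). Lemma 2.2 parallels the analysis of convex budget sets in Blomquist et al. (2015). Finding moments that remove unrestricted heterogeneity is in the spirit of Bonhomme (2012).

## 2 Econometric Framework

We use the design of Liao (2025). Let $X$ and $R$ be the running variables in periods 0 and 1, and let $Y$ be the period 1 outcome or its change from period 0. Normalize the observed cutoff to zero. In group $Z=1$ the treatment is $D=\mathbb 1(R\ge0)$, and $Y=Y^D(R)$. Group $Z=0$ faces no policy and is used only in Theorem 3(A). Unless stated otherwise, everything refers to group $Z=1$. All functions are jointly measurable, and the analysis may be conditioned on covariates.

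**Assumption 2.1** (Optimal selection). Each unit has an unobserved type $U$, independent of $X$, and $X$ has a density $f_X$. Type $u$ has a set of actions $\mathcal A_u$, a value of treatment $b_u\ne0$, and a cost $C_u\ge0$. Without a policy it takes an action $a_u^0$ with $C_u(a^0_u)=0$. Given $X$, the type $u$ and the action $a$, the increment $R-X$ has survival function $G_u(\cdot\mid a)$ and a continuous density $f_u(\cdot\mid a)\le\bar f$. Facing a cutoff $c$, the unit takes the action $a_u(c-X)$, where
$$
a_u(z)\in\arg\max_{a\in\mathcal A_u}\{b_uG_u(z\mid a)-C_u(a)\}.\tag{2.1}
$$

Independence of $U$ and $X$ is the structural form of Liao's translation invariance, which Assumption 2.1 implies. The continuous density is Lee's imprecise control. The new ingredient is (2.1). The type may include private information about the coming score, and a unit that cannot respond has a single action.

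A type has *limited reach* if the increment distributions of its actions with $C_u(a)\le|b_u|$ form a tight family. In words, it cannot afford arbitrarily large moves.

We are interested in two objects. The first is the direct effect at the cutoff score, averaged over the whole population:
$$
ATE=E[\tau(U)],\qquad \tau(u)=E[Y^1(0)-Y^0(0)\mid U=u].
$$
The second concerns counterfactual rules. A *rule* is a nondecreasing right-continuous function $\pi:\mathbb R\to[0,1]$. It is announced in advance, and an independent lottery treats a unit with probability $\pi(R)$. Cutoffs, tie-breaker designs and phase-ins are all rules. Let $(R_\pi,D_\pi,Y_\pi)$ be the variables that result when units optimize against $\pi$. The total policy effect is
$$
TE(\pi)=E[Y_\pi]-E[Y_{\pi\equiv0}].
$$
We write $TE(c)$ for the cutoff $c$. Unlike the effect on the treated in Liao (2025), it counts the units that distort their scores and still fail.

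### 2.1 Identification Strategy

We proceed in three steps. The first uses only optimality and concerns the units at the cutoff. The second adds a model of luck and recovers counterfactual scores. The third recovers counterfactual outcomes.

**Identifying the population average effect.** Define a type's density at the cutoff, and its payoff measured in units of $b_u$:
$$
q_u(z)=f_u(z\mid a_u(z)),\qquad v_u(z)=G_u(z\mid a_u(z))-C_u(a_u(z))/b_u .
$$
Since the action changes with $z$, the function $q_u$ is pieced together from many different densities. It is nevertheless a density itself.

**Lemma 2.1** (Conservation law). *Under Assumption 2.1, $0\le v_u\le1$ and $\int_{z_1}^{z_2}q_u=v_u(z_1)-v_u(z_2)$. If $u$ has limited reach, then $v_u(z)=\int_z^\infty q_u$ and*
$$
\int_{\mathbb R}q_u(z)\,dz=1.
$$

**Assumption 2.2** (Outcomes at the cutoff). The functions $m_d(r,x,u)=E[Y^d(r)\mid R=r,X=x,U=u]$ are continuous in $r$ at zero, with $E\sup_{|r|\le1}|m_d(r,x,U)|<\infty$. Moreover, $m_1(0,x,u)-m_0(0,x,u)=\tau(u)$.

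Outcome levels may depend freely on the lagged score, the action and luck. The mean gain at a given score depends only on the type. It may be related in any way to $b_u$, $C_u$ and $\mathcal A_u$.

Let $f(r\mid x)$ be the density of $R$ given $X=x$, and let $J(x)$ be the jump of $r\mapsto E[Y\mid R=r,X=x]f(r\mid x)$ at zero. Lee's estimand is
$$
\tau_{RD}=\frac{1}{f_R(0)}\int J(x)f_X(x)\,dx .
$$
We remove the factor $f_X$. For an interval $I$ on which $f_X>0$, put
$$
\kappa_I=\int_If(0\mid x)\,dx,\qquad\theta_I=\int_IJ(x)\,dx .
$$

**Theorem 1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) There is a function $\omega$ with values in $[0,1]$ such that $\kappa_I=E[\omega(U)]$ and $\theta_I=E[\omega(U)\tau(U)]$. Hence $\kappa_I\le1$, and if $\underline\tau\le\tau(U)\le\bar\tau$, then*
$$
\theta_I+(1-\kappa_I)\underline\tau\ \le\ ATE\ \le\ \theta_I+(1-\kappa_I)\bar\tau .
$$

*(ii) If $\kappa_I=1$, then $ATE=\theta_I$. This is the case when $I=\mathbb R$ and all types have limited reach.*

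*(iii) When $I=\mathbb R$ and all types have limited reach, the hidden cost of distortion is identified at every cutoff $c$:*
$$
E\left[\frac{C_U(a_U(c-x))}{b_U}\right]=\Pr(R\ge0\mid X=x-c)-\int_{-\infty}^{x-c}f(0\mid t)\,dt .
$$

The observable number $\kappa_I$ plays the role of a complier share: $\theta_I/\kappa_I$ is the average effect in a subpopulation of size $\kappa_I$. The data therefore reveal whether the lagged score varies enough. The inequality $\kappa_I\le1$ can also be tested, whereas translation invariance alone does not restrict the data from one cutoff.

Optimization is essential to the result.

**Proposition 2.1.** *Let Assumption 2.1 hold, and let outcomes be binary with $\Pr(Y^d(r)=1\mid R,X,U)=\mu_d(r,U)$ continuous in $r$. For every $t\in(0,1)$ there is an observationally equivalent model with the same untreated outcomes and with $E[Y^1(0)]=t$. Its types are independent of $X$, their score densities are bounded, continuous and translation invariant, and Assumption 2.2 holds.*

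The conservation law also shows when RDD jumps measure total effects. In the next result, $\lambda_u(a)$ is an arbitrary effect of the action on the outcome.

**Corollary 2.1.** *Assume the conditions of Theorem 1(iii). Suppose that under any cutoff, a unit taking action $a$ has mean outcome $k(x,u)+\lambda_u(a)+\tau(u)\Pr(\text{treated})$. Here $\lambda_u(a_u^0)=0$, and $k(X,U)$ and $\sup_z|\lambda_U(a_U(z))|$ are integrable. Put $B(z)=E[\lambda_U(a_U(z))+\tau(U)C_U(a_U(z))/b_U]$. Then*
$$
TE(c)=\int J(x)\Pr(X\ge x+c)\,dx+\int B(z)f_X(c-z)\,dz.\tag{2.2}
$$
*If $B$ is integrable and $f_X$ has a bounded continuous derivative, then*
$$
TE'(0)=-f_R(0)\,\tau_{RD}+\int B(z)f_X'(-z)\,dz.\tag{2.3}
$$

If units maximize the outcome itself, as firms do profit, then $b_u=\tau(u)$ and $\lambda_u=-C_u$, so $B=0$. In that case (2.2) identifies the total effect of every cutoff, higher or lower, without a control group.

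For other outcomes, incentive effects can dominate the level of the total effect, as Imai et al. (2026) find. By (2.3) they cancel from its derivative when $f_X$ is flat over the lagged scores at which units respond. The conventional estimand is then exactly the marginal policy effect, up to the factor $-f_R(0)$.

**Identifying luck and the counterfactual running variable.** We now specialize the technology.

**Assumption 2.3** (Additive luck). The score is $R=S+\varepsilon$, where $S=X+a$ is the intended score. The variables $X,U,\varepsilon$ are independent, $f_X>0$ on $\mathbb R$, $E|X|<\infty$ and $E(a_U^0)^2<\infty$.

(i) The unknown density $\phi$ of $\varepsilon$ is even and continuously differentiable, $\phi'$ is bounded and integrable, and $Ee^{\delta|\varepsilon|}<\infty$ for some $\delta>0$.

(ii) Each $\mathcal A_u$ is a closed interval, possibly a point or the whole line. For a constant $L>\|\phi'\|_\infty$, each function $C_u(a)-|b_u|La^2/2$ is continuous and convex on $\mathcal A_u$.

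Part (ii) makes each unit's problem strictly concave. With normal luck it is the condition that Sahoo and Wager (2022) use for a unique best response. It allows responses of up to $\sqrt e\approx1.65$ standard deviations of luck. Cost functions are otherwise unrestricted, and types may change rank when incentives change.

Under a rule $\pi$, the intended score $s$ leads to treatment with probability $P_\pi(s)=E\pi(s+\varepsilon)$. The unit maximizes $b_uP_\pi(X+a)-C_u(a)$. For an integrable, possibly complex, function $\xi$ of the type, define
$$
\psi_u(p)=\arg\max_{a\in\mathcal A_u}\{b_upa-C_u(a)\},\qquad H_\xi(p,a)=E[\xi\,\mathbb 1(\psi_U(p)\ge a)] .
$$
Thus $\psi_u$ is the unit's supply curve of effort. We write $H_1$ when $\xi\equiv1$.

**Lemma 2.2.** *Under Assumptions 2.1 and 2.3, the optimal intended score $S_\pi$ is unique, and*
$$
E[\xi\,\mathbb 1(S_\pi\ge s)\mid X=x]=H_\xi(P_\pi'(s),\,s-x).\tag{2.4}
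$$
*Consequently, $\phi$ and the measures $E[\xi;\,S\in ds\mid X=x]$ under the observed cutoff determine the measures $E[\xi;\,S_\pi\in ds\mid X=x]$ under every rule.*

The obstacle is that $S$ is latent. The increment $R-X$ mixes luck with effort and private information, and it is observed once. To separate them, let $G^0(e)=\lim_{x\to\infty}\Pr(R-X\ge e\mid X=x)$, which is the survival function of the undistorted increment. Define the observed distortion and its Fourier transform:
$$
\Delta(r,x)=\Pr(R\ge r\mid X=x)-G^0(r-x),\qquad
\Gamma(\nu,\zeta)=\iint\Delta(r,x)\,e^{i\nu r+i\zeta(r-x)}\,dr\,dx .
$$
We have $\Delta\not\equiv0$ exactly when $R-X$ is not independent of $X$. Let $\hat\phi$ be the characteristic function of luck.

**Theorem 2.** *Let Assumptions 2.1 and 2.3 hold and suppose $\Delta\not\equiv0$. Then $\phi$ is the only even density with an exponential moment that satisfies*
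$$
\Gamma(\nu,\zeta)\,\hat\phi(\zeta-\nu)=\Gamma(-\nu,\zeta)\,\hat\phi(\zeta+\nu)\qquad\text{for all }\nu,\zeta.\tag{2.5}
$$
*The joint distribution of $(X,S_\pi,R_\pi)$ is identified for every rule $\pi$. Whenever the denominators are nonzero,*
$$
\hat\phi(2\zeta)=\frac{\Gamma(\zeta,\zeta)}{\Gamma(-\zeta,\zeta)},\qquad
\operatorname{Var}(\varepsilon)=\frac{\iint r(r-x)\Delta(r,x)\,dr\,dx}{\iint\Delta(r,x)\,dr\,dx}.\tag{2.6}
$$

The reason is that a unit responds to what it knows and not to its luck. Its effort is an even function of its intended score. Luck moves $R$ and $R-X$ together and tilts this symmetric pattern, and the tilt measures the luck. Some distortion is needed: if nobody responds and both $a_U^0$ and $\varepsilon$ are normal, only the sum of their variances is identified.

**Identifying the total effect of a counterfactual rule.** We allow the outcome to depend on either the realized or the intended score.

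**Assumption 2.4** (Separable outcomes). One of the following holds. The functions $k,g_0,g_1$ are unknown and continuous with at most linear growth, and $\eta_0,\eta_1$ are square-integrable functions of the type.

(A) $Y^d=k(X)+g_d(R)+\eta_d(U)$, and luck is normal with unknown variance. Group $Z=0$ follows the same model under $\pi\equiv0$, with the same $k$ and $g_0$. Its distributions of $X$ and $U$ may differ from those of group $Z=1$.

(B) $Y^d=g_d(S)+\eta_d(U)$, and $\phi$ extends to a bounded holomorphic function on a strip around the real line.

Case (A) indexes potential outcomes by the realized score, as Liao (2025) does. The common $k$ and $g_0$ take the place of the conditional parallel trend. In case (B), luck is pure measurement noise, as in Eckles et al. (2020). Its condition on $\phi$ covers the normal, the logistic, and any symmetric bounded variable plus an arbitrarily small independent normal. In both cases $(\eta_0,\eta_1)$ may depend in any way on costs, private information and the value of treatment.

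**Theorem 3.** *Let Assumptions 2.1, 2.3 and 2.4 hold, and suppose that $E[R-X\mid X]$ is not constant. Then the joint distribution of $(X,R_\pi,D_\pi,Y_\pi)$, and hence $TE(\pi)$, is identified:*

*(A) in case (A), for every rule that vanishes below the observed cutoff;*

*(B) in case (B), for every rule, without a control group.*

The restriction in (A) cannot be removed, since the values of $g_1$ below the cutoff never enter the data. The core of the proof is the following lemma, which says that selection cannot imitate an effect of the score.

**Lemma 2.3.** *Let Assumptions 2.1 and 2.3 hold. Let $\xi$ be a square-integrable function of the type with $E\xi=0$, and let $\ell$ be continuous. Then $\ell\equiv0$ if either*

*(a) $E[\xi\mid S,X]=\ell(S)$, or*

*(b) luck is normal and $E[\xi\mid R,X]=\ell(R)$.*

The usual routes to such a conclusion are a completeness condition (Newey and Powell, 2003) or scalar heterogeneity in the first stage (Imbens and Newey, 2009). Here optimization replaces both.

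## 3 Estimation and Asymptotic Properties

We estimate $\theta_I/\kappa_I$ for a compact interval $I$. This ratio equals $ATE$ when $\kappa_I=1$, for instance when all affordable increments lie in $[-T,T]\subseteq I$.

Let $K$ be a bounded kernel supported on $[0,1]$, with $\int K=1$ and $\int tK(t)\,dt=0$. Put $K_h^\pm(r)=h^{-1}K(\pm r/h)$. Given an estimator $\hat f_X$, define
$$
\hat w_i=\frac{\mathbb 1(X_i\in I)}{\hat f_X(X_i)},\qquad
\hat\kappa_\pm=\frac1n\sum_{i=1}^n\hat w_iK_h^\pm(R_i),\qquad
\hat\mu_\pm=\frac1{n\hat\kappa_\pm}\sum_{i=1}^n\hat w_iK_h^\pm(R_i)Y_i .
$$
The estimator is $\hat\mu_+-\hat\mu_-$, an ordinary RDD estimator with weights $\hat w_i$.

**Assumption 3.1** (Sampling and smoothness). The sample is i.i.d., $Y$ is bounded, $\inf_If_X>0$ and $\kappa_I>0$. The functions $\rho_j(r)=\int_IE[Y^j\mid R=r,X=x]f(r\mid x)\,dx$, for the powers $j=0,1$, have bounded second derivatives on $(-1,0)$ and $(0,1)$. With $\mu_\pm=\rho_1(0\pm)/\kappa_I$, the limits
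$$
V_\pm=\lim_{r\to0\pm}\int_IE[(Y-\mu_\pm)^2\mid R=r,X=x]\,\frac{f(r\mid x)}{f_X(x)}\,dx
$$
exist. Finally, $\sup_I|\hat f_X-f_X|=O_p((\log n/n)^{2/5})$.

A kernel density estimator attains this rate when $f_X$ has a bounded second derivative (Giné and Guillou, 2002).

**Theorem 4.** *Let Assumptions 2.1, 2.2 and 3.1 hold, with $nh\to\infty$ and $nh^5(\log n)^4\to0$. Then $\hat\kappa_\pm\to_p\kappa_I$ and*
$$
\sqrt{nh}\left(\hat\mu_+-\hat\mu_--\frac{\theta_I}{\kappa_I}\right)\to_d N\left(0,\ \frac{V_++V_-}{\kappa_I^2}\int K^2\right).
$$

The population effect is thus estimated at the rate of an undersmoothed conventional RDD estimator.

## 4 Illustration: A Scholarship Examination

Let luck be standard normal, with distribution function $\Phi$. Half of the students are passive. The others have $b_u=1$ and can take a course that adds two points at cost $\Phi(2)-\Phi(0)$. The scholarship helps only the second kind: $Y^1(r)=1$ for them, $Y^1(r)=0$ for passive students, and $Y^0(r)=0$ for everyone in both periods.

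The course raises the probability of winning by $\Psi(x)=\Phi(x+2)-\Phi(x)$, so it is taken when $x\in[-2,0]$. Integrated over lagged scores, a passive student's density equals one at every score. A responsive student's density at score $r$ equals
$$
1+\int_{-2}^0[\phi(r-x-2)-\phi(r-x)]\,dx=1+\Psi(-r)-\Psi(-2-r).
$$
This is $0.47$ at $r=-1$ and $1.53$ at $r=1$, so sorting is strong. At the cutoff it is exactly one, because the student is indifferent at both ends of $[-2,0]$. A student who took the course on $[-1,1]$ by rule of thumb would still be translation invariant, but would have weight $1+\Psi(1)-\Psi(-1)=0.47$ at the cutoff.

Now let $X$ be centered normal with standard deviation 100, so that $f_X$ is nearly flat. The observed regression at score 1 is $E[Y\mid R=1]=0.60$ to two decimals. If the cutoff moves to 1, the mean effect among students at that score becomes $0.50$. Assumptions 2.1–2.3 of Liao (2025) hold, the first two because $Y^0=0$. The formula in Theorem 1 of that paper nevertheless returns $0.60$. It requires the further condition that the regression of the treated outcome on the score does not change with the cutoff.

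## A Proofs

### A.1 Proofs of Identification Results at the Cutoff

**Proof of Lemma 2.1.** Drop the index $u$. The value of problem (2.1) is $bv(z)$. It is a finite supremum of functions that are $|b|\bar f$-Lipschitz in $z$, so $v$ is Lipschitz.

Fix $z$. The function
$$
z'\mapsto bv(z')-bG(z'\mid a(z))+C(a(z))
$$
is nonnegative and vanishes at $z'=z$. Wherever $v$ is differentiable, it follows that $bv'(z)+bq(z)=0$. Since $v$ is absolutely continuous, $\int_{z_1}^{z_2}q=v(z_1)-v(z_2)$.

Optimality and $C\ge0$ give
$$
bG(z\mid a^0)\le bv(z)\le bG(z\mid a(z)).
$$
For either sign of $b$, the number $v(z)$ therefore lies between $G(z\mid a^0)$ and $G(z\mid a(z))$. In particular it lies in $[0,1]$. The first inequality also gives $C(a(z))\le|b|$. Under limited reach, both survival probabilities then tend to one as $z\to-\infty$ and to zero as $z\to\infty$. So does $v$. ∎

**Proof of Theorem 1.** Given $(X,U)=(x,u)$, the score has density $f_u(r-x\mid a_u(-x))$. Since $U$ is independent of $X$, on the side of the cutoff where $D=d$ we have
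$$
E[Y\mid R=r,X=x]f(r\mid x)=E\big[m_d(r,x,U)f_U(r-x\mid a_U(-x))\big].
$$
Dominated convergence and Assumption 2.2 give
$$
f(0\mid x)=E[q_U(-x)],\qquad J(x)=E[\tau(U)q_U(-x)].\tag{A.1}
$$
Put $\omega(u)=\int_Iq_u(-x)\,dx$, which lies in $[0,1]$ by Lemma 2.1. Fubini's theorem gives the expressions for $\kappa_I$ and $\theta_I$. The bounds follow from $ATE-\theta_I=E[(1-\omega(U))\tau(U)]$.

If $\kappa_I=1$, then $\omega(U)=1$ almost surely and $ATE=\theta_I$. If $I=\mathbb R$ and reach is limited, then $\omega\equiv1$ by Lemma 2.1. This proves (ii).

For (iii), take expectations in
$$
C_u(a_u(z))/b_u=G_u(z\mid a_u(z))-\int_z^\infty q_u
$$
at $z=c-x$, and use (A.1). ∎

**Proof of Proposition 2.1.** Fix $0<\alpha<\min(t,1-t)$. Choose a continuous $w:\mathbb R\to[0,1]$ that equals one on some interval $[-\delta,\delta]$ and has $\int w\le\alpha/\bar f$. Write $f^*=f^*(r\mid x,u)$ for the original score density. Then $\bar w(x,u)=\int wf^*\,dr\le\alpha$.

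Split each type independently into subtypes 1 and 2, with probabilities $\alpha$ and $1-\alpha$. Give them the score densities
$$
f^*_2=\frac{(1-w)f^*}{1-\bar w},\qquad f^*_1=\frac{f^*-(1-\alpha)f^*_2}{\alpha}.
$$
Both are bounded continuous probability densities, and their mixture is $f^*$. Under a cutoff $c$, use $f_j^*(r-c\mid x-c,u)$, so that translation invariance holds.

Subtype 2 is never observed in $(-\delta,\delta)$. For this subtype only, change $\mu_1(\cdot,u)$ on that interval, keeping it continuous and in $[0,1]$, so that it equals $t'\in[0,1]$ at zero. The data are unchanged, Assumption 2.2 holds, and
$$
E[Y^1(0)]=\alpha E\mu_1(0,U)+(1-\alpha)t' .
$$
By the choice of $\alpha$, some $t'\in[0,1]$ makes this equal to $t$. ∎

**Proof of Corollary 2.1.** At $z=c-X$, the probability of treatment is $v_U(z)+C_U(a_U(z))/b_U$. Hence
$$
TE(c)=E[\tau(U)v_U(c-X)]+E[B(c-X)].
$$
By Lemma 2.1, $v_u(c-X)=\int q_u(-x)\mathbb 1(X\ge x+c)\,dx$. Independence and (A.1) give (2.2). The functions $J$ and $B$ are integrable, and $f_X$ and $f_X'$ are bounded. We may therefore differentiate under both integrals, which gives (2.3). ∎

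### A.2 Proofs of Identification Results for Counterfactual Rules

Throughout, $\varrho=\|\phi'\|_\infty/L<1$.

**Proof of Lemma 2.2.** Extend $C_u$ by $+\infty$ outside $\mathcal A_u$. It is $|b_u|L$-strongly convex. Thus $\psi_u$ is single valued and $1/L$-Lipschitz, with $\psi_u(0)=a_u^0$.

Since $\phi$ is even,
$$
P_\pi'(s)=\int\phi(s-r)\,d\pi(r).
$$
This function takes values in $[0,\max\phi]$ and is $\|\phi'\|_\infty$-Lipschitz. The unit's objective is therefore strongly concave. Its unique maximizer is characterized by $b_uP_\pi'(x+a)\in\partial C_u(a)$, that is, by $a=\psi_u(P_\pi'(x+a))$. So $S_\pi$ solves
$$
x=s-\psi_u(P_\pi'(s)).
$$
The right side is the identity minus a $\varrho$-Lipschitz function, so it is an increasing bi-Lipschitz bijection of $\mathbb R$. Hence $S_\pi\ge s$ if and only if $\psi_u(P_\pi'(s))\ge s-x$. Independence of $U$ and $X$ gives (2.4).

Since $S_\pi$ is continuous in $x$, the conditional measures in the lemma are weakly continuous in $x$. Knowing them for almost every $x$ therefore determines them for every $x$.

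Under the observed cutoff, $P_\pi'=\phi$. The density $\phi$ is continuous and vanishes at infinity, so it takes every value in $(0,\max\phi]$. Varying $s$ and $x$ in (2.4) determines $H_\xi(p,\cdot)$ for all such $p$. The measure $E[\xi;\,\psi_U(p)\in da]$ is weakly continuous in $p$, so $H_\xi(0,\cdot)$ is determined too. These are the only values of $p$ that (2.4) requires for any rule. ∎

Under the observed cutoff, write $A_u(s)=\psi_u(\phi(s))$ for effort as a function of the intended score. Then
$$
X=S-A_U(S),\qquad A_u(-s)=A_u(s),\qquad|A_u-a_u^0|\le\frac{\phi}{L},\qquad|A_u'|\le\frac{|\phi'|}{L}\le\varrho .\tag{A.2}
$$
Here $A_u'$ is the symmetric derivative where it exists and zero elsewhere. It is odd and jointly measurable, and it is almost everywhere the derivative of the Lipschitz function $A_u$.

**Proof of Theorem 2.** By (A.2), as $x\to\infty$ each type has $S\to\infty$ and $S-x\to a_u^0$. So $G^0$ exists and is the survival function of $a_U^0+\varepsilon$.

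Put $\Lambda(s,a)=H_1(\phi(s),a)-H_1(0,a)$, which is even in $s$. For each type, $\mathbb 1(A_u(s)\ge a)$ and $\mathbb 1(a_u^0\ge a)$ differ only for $a$ in an interval with endpoint $a^0_u$ and length at most $\phi(s)/L$. Therefore
$$
\int(1+|a|)\,|\Lambda(s,a)|\,da\le\text{const}\cdot\phi(s).\tag{A.3}
$$
By (2.4), $\Delta(r,x)=E\Lambda(r-\varepsilon,\,r-\varepsilon-x)$. Substitute $s=r-\varepsilon$ and $a=s-x$. For every $F$ with $|F(r,e)|\le(1+|r|)(1+|e|)$, this gives
$$
\iint F(r,r-x)\Delta(r,x)\,dr\,dx=\iint E[F(s+\varepsilon,a+\varepsilon)]\,\Lambda(s,a)\,ds\,da .
$$
Both sides converge absolutely by (A.3).

Taking $F=e^{i\nu r+i\zeta e}$ yields
$$
\Gamma(\nu,\zeta)=\hat\phi(\zeta+\nu)\iint\Lambda(s,a)e^{i\nu s+i\zeta a}\,ds\,da .
$$
The last integral is even in $\nu$. This proves (2.5), and setting $\nu=\zeta$ gives the first formula in (2.6). For the second, take $F=1$ and $F=re$. Then use $E[(s+\varepsilon)(a+\varepsilon)]=sa+\operatorname{Var}(\varepsilon)$ and $\iint sa\,\Lambda=0$.

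For uniqueness, let $\phi_1$ and $\phi_2$ have exponential moments and satisfy (2.5). The function $\Delta$ is continuous, integrable and not identically zero, so $\Gamma\neq0$ on a nonempty open set. On that set, the two instances of (2.5) form a linear system with the nonzero solution $(\Gamma(\nu,\zeta),\Gamma(-\nu,\zeta))$. Its determinant must vanish:
$$
\hat\phi_1(\zeta-\nu)\hat\phi_2(\zeta+\nu)=\hat\phi_2(\zeta-\nu)\hat\phi_1(\zeta+\nu).
$$
Both sides are real analytic on $\mathbb R^2$, so they agree everywhere. Setting $\nu=\zeta$ gives $\hat\phi_1=\hat\phi_2$.

Finally, the zeros of the analytic function $\hat\phi$ are isolated. Convolution with $\phi$ is therefore injective on finite complex measures, and the distribution of $S$ given $X$ is identified. Lemma 2.2 with $\xi\equiv1$ completes the proof. ∎

**Proof of Lemma 2.3.** Define the following functions of $s$:
$$
m=E[A_U],\qquad w=E[\xi A_U],\qquad o_1=E[A_UA_U'],\qquad o_\xi=E[\xi A_UA_U'] .
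$$
We have $E|\xi a_U^0|<\infty$. By (A.2), $m$ and $w$ are bounded, even and Lipschitz, with derivatives $m'=E[A_U']$ and $w'=E[\xi A_U']$ almost everywhere. The functions $m',w',o_1,o_\xi$ are odd and bounded by a constant times $|\phi'|$, and $|m'|\le\varrho$. Write $\ell=\ell_e+\ell_o$ for the even and odd parts of $\ell$.

*Step 1: two moment equations in case (a).* Let $F$ be continuous with compact support, and let $j\in\{0,1\}$. By hypothesis,
$$
\int E\big[(\ell(S)-\xi)F(S)(S-x)^j\mid X=x\big]\,dx=0 .
$$
For each type, substitute $x=s-A_u(s)$. The integrals converge absolutely, and we obtain
$$
\int F(s)\,E\big[(\ell(s)-\xi)A_U(s)^j(1-A_U'(s))\big]\,ds=0 .
$$
Since $F$ is arbitrary and $E\xi=0$, almost everywhere
$$
\ell\,(1-m')=-w',\qquad\ell\,(m-o_1)=w-o_\xi .\tag{A.4}
$$
Take the even and odd parts of the first equation, and the even part of the second. This gives
$$
\ell_e=\ell_om',\qquad w'=-\ell_o(1-m'^2),\qquad w=\ell_o(mm'-o_1).\tag{A.5}
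$$

*Step 2: conclusion in case (a).* The second equation in (A.5) shows that $\ell_o$ is bounded. The third gives $|w|\le\text{const}\cdot|\ell_o||\phi'|$ almost everywhere, and hence everywhere by continuity. So $w$ is integrable. Being Lipschitz, it tends to zero at $\pm\infty$.

Suppose $w\not\equiv0$, and take a connected component of the open set $\{w\ne0\}$. On this interval the continuous function $\ell_o$ has no zero, so it has constant sign. By the second equation in (A.5), $w$ is strictly monotone there. But $w$ tends to zero at both ends of the interval, whether they are finite or infinite. This is a contradiction. Thus $w\equiv0$, and (A.5) gives $\ell_o=\ell_e=0$.

*Step 3: two moment equations in case (b).* Let $\sigma^2$ be the variance of luck, and put $M=m*\phi$ and $W=w*\phi$. By hypothesis and continuity,
$$
E[(\ell(r)-\xi)\phi(r-S)\mid X=x]=0\qquad\text{for all }r,x.
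$$
Multiply by $(r-x)^j$, integrate over $x$, and substitute $x=s-A_u(s)$:
$$
E\left[(\ell(r)-\xi)\int\big(r-s+A_U(s)\big)^j\phi(r-s)\big(1-A_U'(s)\big)\,ds\right]=0 .
$$
Using $-t\phi(t)=\sigma^2\phi'(t)$, the cases $j=0,1$ become
$$
\ell\,(1-M')=-W',\qquad
\ell\,(M+\sigma^2M''-o_1*\phi)=W+\sigma^2W''-o_\xi*\phi .
$$
Convolution with $\phi$ preserves parity, and $|M'|\le\varrho$. As in Step 1, the first equation gives
$$
\ell_e=\ell_oM',\qquad \ell_o=-W'/(1-M'^2).\tag{A.6}
$$
The even part of the second equation then reads
$$
\sigma^2W''+W=\gamma W',\qquad\gamma=\frac{o_1*\phi-M'(M+\sigma^2M'')}{1-M'^2}.\tag{A.7}
$$

*Step 4: conclusion in case (b).* The functions $M'$ and $o_1*\phi$ are bounded and integrable, and $M$ and $M''$ are bounded. So $\gamma$ is bounded and integrable. Since $w'$ is integrable, $W'=w'*\phi$ and $W''=w'*\phi'$ vanish at infinity. By (A.7), so does $W$.

Let $\mathcal E=W^2+\sigma^2W'^2$. Then $\mathcal E'=2\gamma W'^2$ by (A.7), so $|\mathcal E'|\le2\sigma^{-2}|\gamma|\,\mathcal E$. Grönwall's inequality gives
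$$
\mathcal E(r)\le\mathcal E(r')\exp\big(2\sigma^{-2}\|\gamma\|_1\big)\qquad\text{for all }r,r' .
$$
Letting $r'\to\infty$ shows that $W\equiv0$. By (A.6), $\ell\equiv0$. ∎

**Proof of Theorem 3.** Normalize $k(0)=0$, and $E\eta_d=0$ in group $Z=1$. We use the following fact repeatedly.

(∗) For a finite complex measure $Q$, the function $Q*\phi$ is real analytic, and its values on a half-line determine $Q$.

Analyticity holds because, in both cases, $\phi$ is bounded and holomorphic on a strip. The values on a half-line then determine $Q*\phi$ everywhere, and convolution with $\phi$ is injective.

Consider two models that satisfy the assumptions and generate the same data, and mark the second with tildes. Since $E[R-X\mid X]$ is not constant, $\Delta\not\equiv0$. By Theorem 2, the models share $\phi$ and the distribution of $(X,S,R)$.

Pool them by drawing the type from either model with probability one half. The pooled model satisfies Assumptions 2.1 and 2.3, and has the same distribution of $(X,S,R)$. Put $\xi_d=2\eta_d$ for types from the first model, and $\xi_d=-2\tilde\eta_d$ for types from the second. Then $E\xi_d=0$, and for every bounded $F$,
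$$
E[\xi_dF(S)\mid X]=E[\eta_dF(S)\mid X]-\tilde E[\tilde\eta_dF(S)\mid X].
$$
The functions of $(r,x)$ below are continuous, so identities that hold almost everywhere hold everywhere.

*Step 1: the functions $g_d$ in case (B).* On the side of the cutoff where $D=d$,
$$
E[Y\mid R=r,X=x]f(r\mid x)=E[(g_d(S)+\eta_d)\phi(r-S)\mid X=x].
$$
By (∗), the measure $E[g_d(S)+\eta_d;\,S\in ds\mid X=x]$ is the same in both models. In the pooled model, this says that $E[\xi_d\mid S,X]=(\tilde g_d-g_d)(S)$. Lemma 2.3(a) gives $\tilde g_d=g_d$.

*Step 2: the functions $k$ and $g_0$ in case (A).* In group $Z=0$, the pair $(\eta_0,R-X)$ is independent of $X$. Hence, on all of $\mathbb R^2$,
$$
E[Y\mid R=r,X=x,Z=0]=k(x)+g_0(r)+\chi(r-x)
$$
for a continuous function $\chi$. Subtracting the two models gives
$$
(\tilde g_0-g_0)(x+e)=(k-\tilde k)(x)+(\chi-\tilde\chi)(e).
$$
This is Pexider's equation, whose continuous solutions are affine. So there are constants $\alpha,\beta$ with $(\tilde g_0-g_0)(r)=\alpha+\beta r$ and $(\tilde k-k)(x)=-\beta x$.

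Comparing the untreated outcomes in group $Z=1$ now gives
$$
E[\xi_0\phi(r-S)\mid X=x]=\big(\alpha+\beta(r-x)\big)f(r\mid x)\qquad\text{for }r<0 .
$$
Both sides are analytic in $r$, so the identity holds for all $r$. Integrating over $r$ yields $0=\alpha+\beta E[R-X\mid X=x]$. This conditional mean is not constant, so $\alpha=\beta=0$.

*Step 3: the function $g_1$ in case (A).* Since $\tilde k=k$, comparing the treated outcomes gives
$$
E[\xi_1\phi(r-S)\mid X=x]=(\tilde g_1-g_1)(r)\,f(r\mid x)\qquad\text{for }r>0 .
$$
Define $\ell(r)=E[\xi_1\phi(r-S)\mid X=0]/f(r\mid0)$ for all $r$. This function is real analytic and equals $\tilde g_1-g_1$ on $(0,\infty)$. For each $x$, the analytic function
$$
r\mapsto E[\xi_1\phi(r-S)\mid X=x]-\ell(r)f(r\mid x)
$$
vanishes on a half-line, and hence everywhere. Thus $E[\xi_1\mid R,X]=\ell(R)$. Lemma 2.3(b) gives $\tilde g_1=g_1$ on $[0,\infty)$.

*Step 4: the counterfactual distribution.* Fix $d$ and $t\in\mathbb R$, and let
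$$
Q_x(ds)=E[e^{it\eta_d};\,S\in ds\mid X=x].
$$
In case (A), $\eta_d=Y-k(X)-g_d(R)$ is now observed when $D=d$. So $Q_x*\phi$ is known on a half-line. In case (B), on the half-line where $D=d$, the function $E[e^{itY}\mid R=r,X=x]f(r\mid x)$ is the convolution of $\phi$ with $e^{itg_d(s)}Q_x(ds)$. In both cases (∗) identifies $Q_x$.

By Lemma 2.2, the measure $E[e^{it\eta_d};\,S_\pi\in ds\mid X=x]$ is identified for every $t$ and every rule. So is the joint distribution of $(X,S_\pi,\eta_d)$. Luck and the lottery are independent of these variables, and their distributions are known. The outcome equation then gives the distribution of $(X,R_\pi,Y_\pi)$ on the event $D_\pi=d$. In case (A), $D_\pi=1$ implies $R_\pi\ge0$, where $g_1$ is identified. Combining $d=0$ and $d=1$ completes the proof. ∎

### A.3 Proof of the Asymptotic Result

**Proof of Theorem 4.** Bounded convergence gives $\rho_0(0\pm)=\kappa_I$ and $\mu_+-\mu_-=\theta_I/\kappa_I$. Let $w_i=\mathbb 1(X_i\in I)/f_X(X_i)$.

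The density of $R$ is bounded, so $n^{-1}\sum_i|K_h^\pm(R_i)|=O_p(1)$. Replacing $\hat w_i$ by $w_i$ therefore changes each sample average by $O_p((\log n/n)^{2/5})$. This is $o_p((nh)^{-1/2})$ because $nh^5(\log n)^4\to0$.

The average of $w_iK_h^\pm(R_i)$ has mean $\kappa_I+O(h^2)$ and variance $O(1/(nh))$. Hence $\hat\kappa_\pm\to_p\kappa_I$.

Let $T_i^\pm=w_iK_h^\pm(R_i)(Y_i-\mu_\pm)$. Then
$$
\hat\kappa_\pm(\hat\mu_\pm-\mu_\pm)=\frac1n\sum_{i=1}^nT_i^\pm+o_p\big((nh)^{-1/2}\big).
$$
A one-sided Taylor expansion gives
$$
ET_i^\pm=\int_0^1K(t)\,(\rho_1-\mu_\pm\rho_0)(\pm ht)\,dt=O(h^2)=o\big((nh)^{-1/2}\big).
$$
Moreover, $hE(T_i^\pm)^2\to V_\pm\int K^2$, and $T_i^+T_i^-=0$ almost surely. Finally, $\sqrt{h/n}\,|T_i^\pm|=O((nh)^{-1/2})$ uniformly in $i$, so Lindeberg's condition holds. The bivariate central limit theorem and Slutsky's lemma give the result. ∎
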